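# How Smooth Can a Hard Distribution Be? Regularity and the True Sample Complexity of Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every class of finite VC dimension can be actively learned with $o(1/\epsilon)$ labels, provided the learner need not verify its success. Even for linear separators and rectangles, certain contrived distributions rule out any better guarantee. We ask how regular such a distribution can be. For compactly supported densities on $\mathbb R^n$ with $s\ge0$ bounded derivatives, the optimal exponent of $1/\epsilon$ is $(n-1)/(n+1+2s)$ for linear separators. It is $(n-1)/(n+s)$ for rectangles, and remains so for the class of all decision trees and ReLU networks. We also determine which smoothness classes guarantee exponential rates. Infinite differentiability is not enough, even for halfplanes, while Gevrey regularity of any order is enough for all semialgebraic classifiers. The exact condition is that the Denjoy–Carleman series of the class converge no faster than polynomially.

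## 1 Introduction

An active learner sees many unlabeled examples and chooses which ones to have labeled. Balcan, Hanneke and Wortman Vaughan [2] showed that the value of this choice depends on whether the learner must certify its accuracy. The number of labels it needs when no certificate is required is called the *true sample complexity*. This is $o(1/\epsilon)$ for every VC class, distribution and target, and is polylogarithmic in many natural problems.

The same paper shows, by a construction on an infinite tree, that the gain over $1/\epsilon$ can be arbitrarily small. Its authors remark that linear separators or rectangles in the plane can realize this construction under suitably nasty distributions, and they regard such problems as contrived. Later work removed the algorithm's dependence on the distribution [13] and classified the rates achievable over all distributions [16].

In the other direction, exponential rates are known under log-concave distributions [3], under Gaussian mixtures [11], and for smooth problems satisfying nondegeneracy conditions [12, 19]. Linear separators are also easy when the learner may query arbitrary points [17]; see [20, 21] for recent comparisons of such queries with unlabeled pools. These results leave aside the case in which the density is regular but its support is complicated.

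In this work we ask *how regular a hard distribution can be*. Can it have a bounded density, or an infinitely differentiable one? Hardness turns out to decrease steadily with smoothness, at a rate that we determine exactly, and it persists beyond $C^\infty$. To our knowledge, no earlier lower bound on the true sample complexity ruled out exponential rates for these classes under a bounded density.

### 1.1 A Simple Example: Halfplanes

Cut $N$ disjoint caps from a disk, and let the target be the halfplane that cuts off one of them. The learner has to try the caps one by one [10], so it needs about $N$ labels to bring its error below the mass of a cap.

If the data lie on the boundary circle, that mass is about $1/N$. But a cap has width about $1/N$ and depth about $1/N^2$, so under a bounded density its mass is $O(N^{-3})$. If the density has $s$ derivatives and vanishes outside the disk, the mass is $O(N^{-3-2s})$. This suggests a complexity of $\epsilon^{-1/(3+2s)}$. For rectangles, the caps become the steps of a staircase, of mass $O(N^{-2-s})$.

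The example leaves two things to prove. One family of caps costs a fixed target only a constant, so a lower bound must nest infinitely many families inside a single smooth density. An upper bound must handle every support, including those that the target's boundary cuts through.

### 1.2 Our Results

Fix $n\ge2$, and for $s\ge 0$ put
$$\alpha_{\rm lin}=\frac{n-1}{n+1+2s},\qquad \alpha_{\rm poly}=\frac{n-1}{n+s}.$$
The case $s=0$ is that of a bounded density. We assume only that the support is bounded.

- Linear separators have true sample complexity $o(\epsilon^{-\alpha_{\rm lin}})$ under every $s$-smooth density (Theorem 1).
- Polyhedral classifiers, which include all decision trees and ReLU networks, have true sample complexity $O(\epsilon^{-\alpha_{\rm poly}})$. For $s=0$ the same holds for *every* VC class of classifiers with Lipschitz boundaries (Theorem 2).
- Neither bound can be replaced by a fixed function of smaller order. For the second, rectangles already show this (Theorem 3).
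- Densities whose $j$th derivatives grow like $M_j$ guarantee exponential rates if and only if $\sum_{j\ge J}M_{j-1}/M_j\ge J^{-O(1)}$. The criterion is the same for linear separators, for rectangles, and for all semialgebraic classifiers together (Theorem 4).

## 2 Background and Notation

Classifiers map $\mathbb R^n$ to $\{-1,+1\}$. The distribution $D$ has a density $p$ that vanishes outside $Q=[-1,1]^n$. The distance between classifiers $g$ and $h$ is $D(g\ne h)$. We write $|E|$ for the volume of a set and $B(x,r)$ for an open Euclidean ball.

### 2.1 Sample Complexity

We use the model of [2]. An algorithm may depend on $D$. It receives a budget $t$, a confidence parameter $\delta$, and an unlimited i.i.d. sequence of unlabeled examples. It requests the labels that the target $h\in C$ gives to at most $t$ of them, and outputs a classifier.

The algorithm has *(true) sample complexity* $S(\epsilon,\delta,h)$ if its error is at most $\epsilon$ with probability at least $1-\delta$ whenever $t\ge S(\epsilon,\delta,h)$. The complexity is *verifiable* if the algorithm also outputs an error bound that is valid with probability at least $1-\delta$ for every budget and target, and is moreover at most $\epsilon$ once $t\geq S(\epsilon,\delta,h)$.

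The pair $(C,D)$ is *learnable at an exponential rate* if $S\le\gamma_h\log^{k_h}(2/(\epsilon\delta))$ is achievable. As in [2, Appendix C], both constants may depend on the target. Asymptotic notation refers to $\epsilon\to0$.

We use the following result several times.

**Aggregation Theorem** ([2, Theorem 2]). *If $C=\bigcup_{i\ge1}C_i$ and $(C_i,D)$ has sample complexity $S_i$, then $(C,D)$ has sample complexity*
$$\min_{i:\,h\in C_i}\max\big\{4i^2\lceil S_i(\epsilon/2,\delta/2,h)\rceil,\ 2i^2\lceil72\ln(4i/\delta)\rceil\big\}.$$

### 2.2 Smooth Densities

**Definition 1.** $D$ is *$0$-smooth* if $p$ is bounded. For $s>0$, it is *$s$-smooth* if $p$ has $\lceil s\rceil-1$ continuous derivatives on $\mathbb R^n$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$.

The symbol $\lesssim$ hides factors depending on $n$, $s$, the corresponding norm of $p$, and any other parameters we name.

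The Remez inequality of Brudnyi and Ganzburg [8] states that for a convex body $T\subset\mathbb R^n$, a measurable $E\subseteq T$, and a polynomial $q$ of degree at most $k$,
$$\sup_T|q|\le(4n|T|/|E|)^k\sup_E|q|. \tag{1}$$
Suppose $|E|\ge c|T|$. Applying (1) to the part of $E$ where $|q|$ is at most twice its mean gives $\int_T|q|\lesssim\int_E|q|$. If $T$ has diameter at most $w$, an $s$-smooth $p$ is within $O(w^s)$ of a Taylor polynomial on $T$ (of the zero polynomial, if $s=0$). Therefore
$$D(T)\lesssim D(E)+w^s|T|, \tag{2}$$
with a constant depending on $c$. The same holds for integrals of $p$ over intervals of a line.

### 2.3 Disagreement

Let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree. For a class $H$, define
$$\Delta_H(h,\epsilon)=\sup\{D(\mathrm{DIS}(V)):\ V\subseteq H\text{ finite, every }g\in V\text{ within }\epsilon\text{ of }h\}.$$
The ratio $\Delta_H(h,\epsilon)/\epsilon$ is Hanneke's disagreement coefficient at scale $\epsilon$ [14].

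The closest earlier bound is due to Wang [22]. When the boundaries are graphs of $s$-smooth functions and the density is comparable to an $s$-smooth function, he bounds the coefficient by $O(\epsilon^{-(n-1)/(n-1+s)})$. Both of our exponents are smaller, and neither becomes trivial at $s=0$. Wang's polylogarithmic bound for infinite smoothness imposes bounds on the derivatives of all orders, so it does not conflict with our $C^\infty$ counterexample.

The exponent $(n-1)/(n+1)$ is familiar from floating bodies and random polytopes [5], including under bounded densities [9]. The case $s=0$ of Lemma 2 below is a close relative of those results.

The next lemma is the usual disagreement-based reduction, run with an optimal passive learner to avoid logarithmic losses. Its proof is in Appendix A.

**Lemma 1.** *Let $H$ have VC dimension $d$, and let $\alpha,K>0$ and $K'\ge1$. There is an algorithm with sample complexity*
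$$O_\alpha\Big(\big(K\epsilon^{-\alpha}+K'\log^2(2/\epsilon)\big)\big(d+\log(2/\delta)\big)\Big)$$
*on every $h\in H$ that satisfies $\Delta_H(h,\eta)\le K\eta^{1-\alpha}+K'\eta$ for all $\eta>0$. If every $h\in H$ satisfies this condition, the complexity is verifiable.*

## 3 Polynomial Improvements under Smooth Densities

### 3.1 Linear Separators

**Theorem 1.** *Let $C$ be the class of linear separators and let $D$ be $s$-smooth. Then $(C,D)$ has verifiable sample complexity $O(\epsilon^{-\alpha_{\rm lin}}\log(2/\delta))$. It also has a sample complexity that is $o(\epsilon^{-\alpha_{\rm lin}})$ for every target and every $\delta$.*

The idea is that a few separators account for almost all of the disagreement along every vertical line. Smoothness then prevents mass from accumulating in what remains.

We use the kernel theorem of Agarwal, Har-Peled and Varadarajan [1]. For $\gamma\in(0,1)$, every finite family of affine functions on $\mathbb R^{n-1}$ has a subfamily of size $O_n(\gamma^{-(n-1)/2})$ whose range (maximum minus minimum) is at every point at least $1-\gamma$ times the range of the whole family.

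**Lemma 2.** *Fix a sign $\sigma$ and a coordinate $j$, and let $y$ denote the other coordinates. Let $H$ consist of classifiers $\sigma\,\mathrm{sign}(x_j-f(y))$, where the functions $f$ are affine and any two differ by at most $\tau$ on $[-1,1]^{n-1}$. Then for every $h$,*
$$\Delta_H(h,\epsilon)\lesssim\epsilon\big(1+(\tau^{1+s}/\epsilon)^{\alpha_{\rm lin}}\big).$$

*Proof.* Let $V\subseteq H$ be finite and within $\epsilon$ of $h$. Take a kernel $V'\subseteq V$ with parameter $\gamma\le1/4$. Each point of $\mathrm{DIS}(V')$ is misclassified by some member of $V'$, so $D(\mathrm{DIS}(V'))\lesssim\gamma^{-(n-1)/2}\epsilon$.

On the line above $y\in[-1,1]^{n-1}$, the sets $\mathrm{DIS}(V)$ and $\mathrm{DIS}(V')$ are intervals $I\supseteq I'$. The difference $I\setminus I'$ consists of at most two end intervals, each of length at most $\min\{\gamma\tau,|I'|\}$. For an end interval $I_0$, let $E$ be the adjacent subinterval of $I'$ of the same length. Inequality (2) on $I_0\cup E$ gives
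$$\int_{I_0}p\lesssim\int_{I'}p+(\gamma\tau)^{1+s}.$$
Integrating over $y$,
$$D(\mathrm{DIS}(V))\lesssim\gamma^{-(n-1)/2}\epsilon+(\gamma\tau)^{1+s}.$$
Take $\gamma=\min\{1/4,(\epsilon/\tau^{1+s})^{2/(n+1+2s)}\}$. The second term is then at most the first, and the bound follows. □

*Proof (Theorem 1).* Solve each separator for the coordinate with the largest coefficient. Almost everywhere on $Q$, it then has the form in Lemma 2 with $|f|\le2n$; for constant classifiers take $f=-2$. This divides $C$ into $2n$ groups, indexed by $(j,\sigma)$.

A point of $\mathrm{DIS}(V)$ is either disputed within one group or misclassified by all members of $V$ in some nonempty group. Hence $\Delta_C(h,\epsilon)\lesssim\epsilon^{1-\alpha_{\rm lin}}+\epsilon$ for all $h$, and Lemma 1 gives the verifiable bound.

For the second claim, fix $l\ge1$. Cover each group by finitely many compact sets of affine functions of diameter at most $2^{-l}$, and order these pieces. Algorithm $A_l$ spends half its budget on random labels and selects the first piece with a consistent member. It spends the other half running Lemma 1 on that piece.

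Let $H^*$ be the first piece containing a classifier equal to $h$ almost surely. By compactness, each earlier piece is at positive distance from $h$. By the VC bound, $A_l$ selects $H^*$ with probability at least $1-\delta/2$ once $t$ exceeds a constant depending on $l$, $h$ and $\delta$. Lemma 2 with $\tau=2^{-l}$ now gives
$$\limsup_{\epsilon\to0}\ \epsilon^{\alpha_{\rm lin}}S_l(\epsilon,\delta,h)\lesssim2^{-l(1+s)\alpha_{\rm lin}}\log(2/\delta).$$
Aggregate the $A_l$, taking every $C_l$ equal to $C$. This multiplies the $l$th bound by $O(l^2)$, and the infimum over $l$ is still zero. □

The verifiable bound is tight. Take $p\propto(1-|x|^2)^s$ on the unit ball, and the all-negative target. There are $N\gtrsim\epsilon^{-\alpha_{\rm lin}}$ disjoint caps, each of mass greater than $2\epsilon$. Suppose an algorithm certifies error $\epsilon$ with probability $3/4$ using fewer than $N/2$ labels. Each run misses at least half the caps. So for some cap, taken as the target, the algorithm issues a false certificate with probability at least $3/8$. This is the argument of [2, Appendix A].

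### 3.2 Classifiers with Corners

For rectangles the verifiable complexity is $\Omega(1/\epsilon)$ under every density, by the same argument with disjoint slabs. Any polynomial improvement must therefore be unverifiable.

A classifier is *polyhedral* if it is constant on each open cell of some finite arrangement of hyperplanes. For a unit vector $\omega$ and $\lambda\in(0,1]$, define the cone
$$\mathcal K(\omega,\lambda)=\{u\omega+z:\ 0<u<\lambda,\ z\perp\omega,\ |z|<\lambda u\}.$$
A classifier $g$ is *$\lambda$-thick* if for almost every $x\in Q$ there is an $\omega$ such that $g=g(x)$ almost everywhere on $x+\mathcal K(\omega,\lambda)$. It is *thick* if it is $\lambda$-thick for some $\lambda$. Classifiers with Lipschitz boundaries are thick.

**Theorem 2.** *(a) If $D$ is $s$-smooth, the class of all polyhedral classifiers has sample complexity $\gamma_h\epsilon^{-\alpha_{\rm poly}}\log(2/\delta)$.*

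*(b) If $D$ has a bounded density, every countable union of VC classes of thick classifiers has sample complexity $\gamma_h\epsilon^{-(n-1)/n}\log(2/\delta)$.*

Part (b) needs some geometric assumption, because the tree of [2] can be realized by partitioning a cube under the uniform distribution.

The first step reduces the region of disagreement to as many small balls as it takes to cover a hypersurface.

**Lemma 3.** *Let $V$ be a finite set of $\lambda$-thick classifiers within $\epsilon$ of $h$, and let $w\in(0,1]$. Up to a null set, $\mathrm{DIS}(V)\cap Q$ is covered by $O_{n,\lambda}(w^{1-n})$ sets of mass at most $\epsilon$ together with $O_{n,\lambda}(w^{1-n})$ balls of radius $w$.*

*Proof.* Choose finitely many cones $\mathcal K=\mathcal K(\omega,\lambda/2)$ so that every cone with parameter $\lambda$ contains one of them. For each such $\mathcal K$ and each label $\sigma$, let
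$$W=\{x\in Q:\ h(x)=\sigma,\ D((x+\mathcal K)\cap\{h=\sigma\})\le\epsilon\}.$$
If $g\in V$ equals $-\sigma$ on $x+\mathcal K$, it errs on $(x+\mathcal K)\cap\{h=\sigma\}$. So these finitely many sets $W$ cover almost all of $\mathrm{DIS}(V)\cap Q$.

Fix one of them. Cover $Q$ by $O(w^{1-n})$ cylinders parallel to $\omega$, of height $\lambda/4$ and cross-sectional diameter $w$. In each cylinder that meets $W$, choose a point $x$ of $W$ whose height is within $w$ of the infimum.

The points of $W$ in this cylinder that are more than $2w/\lambda$ above $x$ lie in $(x+\mathcal K)\cap\{h=\sigma\}$, which has mass at most $\epsilon$. The others are within $O(w)$ of $x$. □

For polyhedral classifiers, smoothness limits the disagreement inside each ball. For a polyhedral or semialgebraic $g$, let $\Gamma(g)$ be the intersection of the closures of the interiors of $\{g=+1\}$ and $\{g=-1\}$. On a connected open set disjoint from $\Gamma(g)$, the classifier is almost everywhere constant.

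Call $g$ *$\lambda$-faceted* if the following holds for every $z\in\Gamma(g)\cap[-2,2]^n$ and $w\in(0,1]$. There are a hyperplane $G$ through $z$ and a ball $B'\subseteq B(z,w)$ of radius $\lambda w$ centered on $G$, such that $g$ is $+1$ on one half of $B'\setminus G$ and $-1$ on the other.

**Lemma 4.** *Every polyhedral classifier is $\lambda$-thick and $\lambda$-faceted for some $\lambda>0$. Moreover, let $h$ be polyhedral, and let $V$ be a finite set of $\lambda$-faceted polyhedral classifiers within $\epsilon$ of $h$. Then every ball $B$ of radius $w\le1$ satisfies*
$$D(B\cap\mathrm{DIS}(V))\lesssim\epsilon+w^{n+s},$$
*with a constant depending on $h$ and $\lambda$.*

The proof is in Appendix B.

*Proof (Theorem 2).* For (a), labels on the hyperplanes are irrelevant, so set them to $-1$. Let $H_i$ consist of the classifiers that use at most $i$ hyperplanes and are $(1/i)$-thick and $(1/i)$-faceted. Each $H_i$ has finite VC dimension, and their union is the whole class. For $h\in H_i$, Lemmas 3 and 4 give
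$$\Delta_{H_i}(h,\epsilon)\lesssim w^{1-n}(\epsilon+w^{n+s}).$$
With $w=\min\{1,\epsilon^{1/(n+s)}\}$, this is at most $K(\epsilon^{1-\alpha_{\rm poly}}+\epsilon)$ for an integer $K=K(i,h)$. Apply Lemma 1 for each pair $(i,K)$ and aggregate.

For (b), let $H_i$ consist of the $(1/i)$-thick members of the first $i$ classes. A ball of radius $w$ has mass $O(w^n)$, and this replaces Lemma 4 in the argument above. □

## 4 Lower Bounds

**Theorem 3.** *Let $C$ be the linear separators and $\alpha=\alpha_{\rm lin}$, or let $C$ be the axis-aligned rectangles and $\alpha=\alpha_{\rm poly}$. For every positive $\phi(\epsilon)=o(\epsilon^{-\alpha})$ there is an $s$-smooth $D$ with the following property. For every sample complexity $S$ for $(C,D)$ and every $\delta\le1/4$, some $h\in C$ has*
$$\limsup_{\epsilon\to0}S(\epsilon,\delta,h)/\phi(\epsilon)=\infty.$$

We embed the tree of [2, Theorem 6] in $\mathbb R^n$, giving each node as much room as the geometry permits. Put $r_0=1/(8n)$ and $L=4n^3$. For $b\in\mathbb R^{n-1}$ with $|b|\le r_0$, and for $r\le r_0$, we construct a classifier $h_b\in C$ and a set $U(b,r)\subset Q$ with three properties.

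1. $h_{b'}$ is positive on $U(b,r)$ if $|b'-b|\le r$, and negative on it if $|b'-b|\ge Lr$.
2. $U(b,r)$ supports a smooth nonnegative function with $s$-smoothness norm $O(1)$ and integral $\gtrsim r^{(n-1)/\alpha}$.
3. $U(b,r)$ contains an axis-aligned cube of side $\gtrsim r^2$.

**Linear separators.** Write $x=(y,x_n)$ and $z=|y|^2-x_n$. Let $h_b$ be positive when $x_n\le2b\cdot y-|b|^2$, that is, when $z\ge|y-b|^2$. Set
$$U(b,r)=\{|y-b|\le r,\ \ 5r^2\le z\le7r^2\}.$$
On this set, $|y-b'|^2\le4r^2$ if $|b'-b|\le r$, and $|y-b'|^2\ge9r^2$ if $|b'-b|\ge4r$. This gives Property 1.

For Property 2, use $r^{2s}\psi((y-b)/r,\ z/r^2-6)$, where $\psi$ is a fixed bump function on the unit ball. Its $j$th derivatives are $O(r^{2s-2j})$, and its integral is a constant times $r^{n+1+2s}$. Property 3 holds because $z$ is Lipschitz on $Q$.

**Rectangles.** Let $\bar b=(b,-\sum_jb_j)$, let $h_b$ be positive on $\prod_j[-1,\bar b_j]$, and set
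$$U(b,r)=\bar b-[2nr,3nr]^n.$$
If $|b'-b|\le r$, then $\|\bar b'-\bar b\|_\infty\le nr$, so $h_{b'}$ is positive on this cube. If $h_{b'}$ is positive anywhere on it, every coordinate of $\bar b'-\bar b$ is at least $-3nr$. These coordinates sum to zero, so $|b'-b|\le3n^3r$. A bump of height $r^s$ gives Property 2, and Property 3 is immediate.

**The tree.** Choose radii with $r_i\le r_{i-1}/2$, and place the root at $b=0$. Give each node of depth $i-1$ a set of $N_i$ children within $r_{i-1}/2$ of it, at mutual distances at least $(L+2)r_i$. When $r_i/r_{i-1}$ is small enough, we can take $N_i\ge4$ and $N_i\gtrsim(r_{i-1}/r_i)^{n-1}$. A node $v$ of depth $i\ge1$, located at $b_v$, receives the set $U_v=U(b_v,r_i)$.

An infinite path $\xi$ converges to a point $b_\xi$ within $r_i$ of its node of depth $i$. Write $h_\xi=h_{b_\xi}$. If $v$ has depth $i$ and its ancestry first leaves $\xi$ at depth $j\le i$, then
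$$|b_\xi-b_v|\ge(L+2)r_j-2r_j\ge Lr_i.$$
Thus $h_\xi$ is positive on $U_v$ for $v\in\xi$ and negative on every other $U_v$. In particular, the sets $U_v$ are disjoint.

**Lemma 5.** *Suppose $D$ is concentrated on $\bigcup_vU_v$, and $D(U_v)>\epsilon_i$ for all nodes of depth $i$. For every sample complexity $S$ and every $\delta\le1/4$, some path $\xi$ has $S(\epsilon_i,\delta,h_\xi)\ge N_i/8$ for infinitely many $i$.*

*Proof.* Draw $\xi$ by choosing children uniformly, and set $t=\lfloor N_i/4\rfloor$. Condition on the examples, the algorithm's randomness, and the path down to depth $i-1$. Consider the run in which only the sets on this partial path are labeled positive.

That run queries the subtrees of at most $t$ children. If $\xi$ passes through any other child, the actual run is identical to it. Targets through different children are more than $2\epsilon_i$ apart, so the output of this run is $\epsilon_i$-good for targets through at most one child. The success probability is therefore at most $(t+1)/N_i\le1/2$.

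It follows that, with probability at least $1/3$ over $\xi$, the failure probability at budget $t$ exceeds $1/4$. For such $\xi$ we have $S(\epsilon_i,\delta,h_\xi)>t\ge N_i/8$. By the reverse Fatou lemma, some $\xi$ has this property for infinitely many $i$. □

*Proof (Theorem 3).* Let $\psi_v$ be the function that Property 2 supplies on $U_v$, and set
$$p\ \propto\ \sum_{i\ge1}2^{-i}\sum_{v\text{ of depth }i}\psi_v. \tag{3}$$
The supports are disjoint, so each inner sum has norm $O(1)$ and $p$ is $s$-smooth. The integral of the right side is bounded independently of the radii. Hence nodes of depth $i$ have mass greater than $\epsilon_i=c\,2^{-i}r_i^{(n-1)/\alpha}$, where $c>0$ does not depend on the radii.

With $i$ and $r_{i-1}$ fixed and $r_i\to0$, the number $N_i$ has order $r_i^{1-n}$, while $\phi(\epsilon_i)=o(r_i^{1-n})$. Choose the radii successively so that $N_i\ge i\,\phi(\epsilon_i)$, and apply Lemma 5. □

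## 5 Exponential Rates

No finite amount of smoothness guarantees an exponential rate, so we turn to the growth of the derivatives. Let $1\le\mu_1\le\mu_2\le\cdots$, and put $M_0=1$ and $M_j=\mu_1\cdots\mu_j$. Let $\mathcal D(M)$ consist of the distributions supported in $Q$ whose density is $C^\infty$ on $\mathbb R^n$ and satisfies, for some $K$,
$$|\partial^ap|\le K^{|a|+1}M_{|a|}\quad\text{for all multi-indices }a.$$
These are the densities in a Denjoy–Carleman class. Define
$$\mathrm{tail}(J)=\sum_{j\ge J}1/\mu_j.$$
We assume the series converges, since otherwise $\mathcal D(M)$ is empty by the Denjoy–Carleman theorem [18, Section 1.3]. A classifier is *semialgebraic* if its positive region is a finite Boolean combination of polynomial inequalities.

**Theorem 4.** *The following are equivalent.*

*(a) The class of all semialgebraic classifiers is learnable at an exponential rate under every $D\in\mathcal D(M)$.*

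*(b) Linear separators are learnable at an exponential rate under every $D\in\mathcal D(M)$.*

*(c) Axis-aligned rectangles are learnable at an exponential rate under every $D\in\mathcal D(M)$.*

*(d) There is a constant $c$ such that $\mathrm{tail}(J)\ge J^{-c}$ for all large $J$.*

Condition (d) holds for every Gevrey class, where $\mu_j=j^\sigma$. It fails for $\mu_j=j^{\sigma_j}$ whenever $\sigma_j\uparrow\infty$, however slowly.

### 5.1 Learning Away from the Edge of the Support

Let $\Sigma$ be the support of $D$, and let $\kappa(r)=D\{x:B(x,r)\not\subseteq\Sigma\}$ be the mass near its edge. For semialgebraic targets under a bounded density, this mass is the only obstacle to exponential rates.

**Theorem 5.** *Let $D$ have a bounded density. There are algorithms $A_1,A_2,\dots$ with the following property. For every semialgebraic target there are $k$ and $c>0$ such that, for all large $t$, the error of $A_k$ is almost surely at most*
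$$\kappa(t^{-c})+\exp(-t^c).$$

As in Baum's query algorithm [6], we locate boundary points by bisection and interpolate. The difficulty is that $\Sigma$ may expose only small fragments of the boundary, possibly next to singular points. The next lemma, proved in Appendix C, shows that a grid of polynomial size finds enough points in every fragment.

**Lemma 6.** *Let $h$ be semialgebraic, let $\Gamma=\Gamma(h)$, and let $k\ge1$. There is an $a\ge1$ such that, for all small $r$ and all $x\in\Gamma\cap Q$:*

*(i) For each label, $B(x,r)$ contains a ball of radius $r^a$ on which $h$ takes that label.*

*(ii) For each polynomial $q$ of degree at most $k$, there is a $y\in\Gamma\cap B(x,r)$ such that $|q|\ge r^a|q(x)|$ on $\Gamma\cap B(y,r^a)$.*

Divide $Q$ into closed cubes of side $1/N$, and call a cube *inner* if it lies in $\Sigma$. Almost surely, every nonempty open subset of $\mathbb R^n$ contained in $\Sigma$ contains an example, so the following requests can be made.

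**Algorithm $A_k$, with grid parameter $N$.**

1. Request one label in the interior of each inner cube.
2. For each two inner cubes that share a facet and received opposite labels, perform $2N$ bisection steps in the interior of their union. A step queries an example whose distance from the midpoint of the current pair is less than a sixth of their separation, and keeps an oppositely labeled pair. Record one point of the final pair.
3. Among polynomials of degree at most $k$ with $\sup_Q|q|=1$, choose $q$ minimizing the maximum of $|q|$ over the recorded points.
4. In the interior of each inner cube, request one label in each connected component of $\{|q|>2^{-N/2}\}$, and predict that label on the component. Predict $-1$ elsewhere.

*Proof (Theorem 5).* The number of components per cube is bounded in terms of $n$ and $k$ [7], so the algorithm uses $O_{n,k}(N^{n+1})$ labels. Take $N$ as large as this bound and the budget allow.

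Choose a polynomial $P$ with $\sup_Q|P|=1$ such that $h$ is locally constant off its zero set, and let $k\ge\max\{1,\deg P\}$. Almost surely no example is a zero of $P$, so any segment between oppositely labeled examples meets $\Gamma$.

Each bisection step shrinks the separation by a factor of at least $3/2$. Hence each recorded point is within $O(2^{-N})$ of a point of $\Gamma$ in the same pair of cubes, which we call a *crossing*. Since $P$ vanishes on $\Gamma$ and is a candidate in Step 3, $|q|=O(2^{-N})$ at every recorded point. The candidates are uniformly Lipschitz on $Q$, so the same bound holds at every crossing.

Put $r=N^{-1/(2a^2)}$ and take $N$ large. Let $x\in\Gamma$ satisfy $B(x,2r)\subseteq\Sigma$, and take $y$ from Lemma 6(ii). By (i), the ball $B(y,r^a/4)$ contains balls of both labels with radius $4^{-a}N^{-1/2}$. Each of these contains a grid cube.

The cubes meeting a segment between these two cubes are connected through facets and lie in $B(y,r^a)\subseteq\Sigma$. So they are inner, and two adjacent ones received opposite labels. Thus $B(y,r^a)$ contains a crossing, and (ii) gives
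$$|q(x)|=O(r^{-a}2^{-N})\le2^{-N/2}.$$

Now consider a cube containing a point $x_0$ with $B(x_0,3r)\subseteq\Sigma$. It is inner, and the last inequality applies to every point of $\Gamma$ in it. Its components in Step 4 therefore miss $\Gamma$, and almost surely they are labeled correctly up to null sets. By (1), the set $\{x\in Q:|q(x)|\le2^{-N/2}\}$ has volume $O(2^{-N/(2k)})$. The error is at most $\kappa(3r)+O(2^{-N/(2k)})$, which has the claimed form. □

**Corollary 1.** *Under every $C^\infty$ density supported in $Q$, the class of all semialgebraic classifiers has sample complexity $\epsilon^{-o(1)}$.*

*Proof.* Taylor expansion about points outside $\Sigma$ gives $\kappa(r)=O(r^m)$ for every $m$. Apply Theorem 5 and aggregate over $k$. □

### 5.2 Proof of Theorem 4

Clearly (a) implies (b) and (c).

**(d) implies (a).** We bound $\kappa$ by an argument of Bang [4]. Suppose $f$ vanishes near $0$ and $|f^{(j)}|\le M_j$ on $\mathbb R$ for all $j$. Call $u$ *$l$-flat* if $|f^{(j)}(u)|\le e^{j-l}M_j$ for all $j$. This condition is automatic for $j\ge l$.

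Let $u$ be $l$-flat and let $0\le v\le1/(e\mu_l)$. For $j<l$, Taylor's theorem with remainder of order $l-j$ gives
$$|f^{(j)}(u+v)|\le\sum_{i=0}^{l-j}e^{j+i-l}M_{j+i}\frac{v^i}{i!}\le e^{j-l}M_j\exp(e\mu_lv)\le e^{j-l+1}M_j.$$
So $u+v$ is $(l-1)$-flat. Since $0$ is $l$-flat for every $l$, descending from large $l$ shows that $|f(u)|\le e^{1-J}$ for $0\le u<\mathrm{tail}(J)/e$.

Apply this to $f(u)=K^{-1}p(x_0+u\omega/(nK))$, where $x_0\notin\Sigma$ and $\omega$ is a unit vector. Under (d), we get $p\le Ke^{1-J}$ at distances less than $J^{-c}/(enK)$ from the complement of $\Sigma$. Hence $\kappa(r)\le\exp(-r^{-c'})$ for some $c'>0$ and all small $r$. Theorem 5 and aggregation over $k$ give (a).

**If (d) fails, so do (b) and (c).** We use the standard infinite convolution [18, Theorem 1.3.5]. If $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth $\chi\ge0$, supported in $[0,\sum a_j]$, with $\int\chi=1$ and $|\chi^{(j)}|\le2^j/(a_0\cdots a_j)$.

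For each $i$ there are arbitrarily large $J$ with $\mathrm{tail}(J)<w:=J^{-4i}$. For such a $J$, take $a_j=w$ for $j<J$ and $a_j=1/\mu_j$ for $j\ge J$. Then $w^J\chi$ is supported in an interval of length $(J+1)w$, and its $j$th derivative is at most $2^jM_j$. Since $M_jM_{j'}\le M_{j+j'}$, the function
$$\psi(x)=\prod_{m=1}^n w^J\chi(x_m)$$
satisfies $|\partial^a\psi|\le2^{|a|}M_{|a|}$. Its integral is $w^{nJ}$.

Build the tree of Section 4 with $r_i=J^{-i}$, choosing $J=J_i$ after $r_{i-1}$. For large $J_i$, Property 3 lets us place a translate $\psi_v$ of $\psi$ inside each $U_v$ of depth $i$. The density (3) then belongs to $\mathcal D(M)$. Its nodes of depth $i$ have mass greater than $\epsilon_i=c\,2^{-i}J_i^{-4inJ_i}$, where $c>0$ depends only on $n$.

Taking $J_i$ large also ensures $N_i\ge J_i^{i-1}$ and $\log(1/\epsilon_i)\le J_i^2$. By Lemma 5, for every algorithm some target has
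$$S(\epsilon_i,1/4,h)\ge\tfrac18\big(\log(1/\epsilon_i)\big)^{(i-1)/2}$$
for infinitely many $i$. This exceeds every polylogarithmic bound, for linear separators and for rectangles alike. □

## 6 Discussion and Open Questions

These results give a quantitative sense in which the hard instances of [2] are contrived. A bounded density already forces a polynomial improvement on the $1/\epsilon$ rate, for any VC class with Lipschitz boundaries. For polyhedral targets, the worst-case exponent depends on the dimension and smoothness of the data, and the size of the network enters only the constant. On the other hand, an infinitely differentiable density can still prevent exponential rates for halfplanes.

Our algorithms may use knowledge of $D$, as in [2], and we make no claim about running time or the dependence of constants on $n$. For linear separators we have bounded the disagreement coefficient of the whole class. Standard disagreement-based algorithms therefore attain the optimal exponent, up to logarithmic factors, without knowing $D$ or $s$ [14].

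**Open Questions:** What is the optimal exponent under $s$-smooth densities for a general semialgebraic class, whose members may have cusps? Can Theorem 4(a) be achieved with a polylogarithmic exponent independent of the target, or with nearly $1/\epsilon$ unlabeled examples? Does criterion (d) remain correct under bounded label noise?

## References

1. P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM*, 51(4), 2004.
2. M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80, 2010.
3. M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.
4. T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Mathematica Scandinavica*, 1, 1953.
5. I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.
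6. E. B. Baum. Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Transactions on Neural Networks*, 2(1), 1991.
7. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
8. Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.
9. V.-E. Brunel. Deviation inequalities for random polytopes in arbitrary convex bodies. *Bernoulli*, 26(4), 2020.
10. S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.
11. R. El-Yaniv and Y. Wiener. Active learning via perfect selective classification. *JMLR*, 13, 2012.
12. E. Friedman. Active learning for smooth problems. In *COLT*, 2009.
13. S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13, 2012.
14. S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7, 2014.
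15. S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.
16. S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In *NeurIPS*, 2024.
17. M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.
18. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
19. S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095, 2011.
20. D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
21. G. Wang and S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.
22. L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *JMLR*, 12, 2011.

# Appendix

## A Proof of Lemma 1

Let $F$ be a countable dense subset of $H$. To reach error $2^{-J}$, start from any $\hat h_0$ and run rounds $j=1,\dots,J$. In round $j$, let $V$ consist of the members of $F$ within $2^{2-j}$ of $\hat h_{j-1}$, and let $R=\mathrm{DIS}(V)$.

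Suppose $\hat h_{j-1}$ has error at most $2^{1-j}$. Then $V$ contains classifiers arbitrarily close to $h$, so their common label off $R$ is almost surely correct. Also, $V$ lies within $6\cdot2^{-j}$ of $h$. Exhausting $V$ by finite sets gives $2^jD(R)=O(K2^{j\alpha}+K')$.

Define $\hat h_j$ by the common label off $R$. If $D(R)>0$, define it on $R$ by running the passive learner of [15] on fresh examples from $R$. That learner reaches error $\eta$ with probability $1-\delta'$ from $O((d+\log(1/\delta'))/\eta)$ labels. Thus
$$O\big((K2^{j\alpha}+K')(d+\log(2/\delta)+J-j)\big)$$
labels give $\hat h_j$ error at most $2^{-j}$, except with probability $\delta2^{j-J-1}$.

The failure probabilities sum to less than $\delta$. For $J=\lceil\log_2(1/\epsilon)\rceil$, the label counts sum to the stated bound. Given a budget $t$, the algorithm takes the largest affordable $J$ and reports $2^{-J}$ as its error bound. □

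## B Proof of Lemma 4

Let $g$ be polyhedral, and fix a ball inside each open cell. For $x\in Q$ in a cell, the convex hull of $x$ and that ball stays in the cell. It contains a cone at $x$ whose parameter is bounded below, so $g$ is thick.

The set $\Gamma(g)$ is the union of the closures of the $(n-1)$-dimensional faces that separate oppositely labeled cells. On each such face, center a ball that meets no other hyperplane. Shrinking this ball toward any point $z$ of the closed face keeps its two halves in the same two cells. There are finitely many faces and $z$ ranges over a bounded set, so $g$ is $\lambda$-faceted for some $\lambda$.

For the second claim, let $G_1,\dots,G_k$, with $k\ge1$, be the hyperplanes of $h$. Let $3B$ be the ball concentric with $B$ of radius $3w$, and define the convex sets
$$T_j(\tau)=\{x\in3B:\mathrm{dist}(x,G_j)\le\tau\}.$$
These satisfy $|T_j(\tau)|\lesssim\min\{\tau,w\}\,w^{n-1}$.

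Take $g\in V$ and $x\in B\cap Q$ with $g(x)\ne h(x)$, where $x$ lies on none of the hyperplanes of $g$ or $h$. We claim that *$x$ belongs to a set $T_j(\tau)$ on a constant fraction of whose volume $g\ne h$.*

Intersect the cell of $h$ containing $x$ with $(-2,2)^n$, and shrink it toward $x$ by the factor $w/(4\sqrt n)\le 1/2$. The result is an open convex set $\Omega$ with $x\in\Omega\subseteq B(x,w)$ and $|\Omega|\gtrsim w^n$. The distance to $G_j$ is affine and positive on the cell, so
$$\mathrm{dist}(z,G_j)\ge\tfrac12\,\mathrm{dist}(x,G_j)\qquad\text{for all }z\in\Omega\text{ and all }j. \tag{4}$$
If $\Omega$ misses $\Gamma(g)$, then $g\ne h$ almost everywhere on $\Omega$. The claim then holds with $\tau$ so large that $T_1(\tau)=3B$.

Otherwise, pick $z\in\Omega\cap\Gamma(g)$, and take the hyperplane $G$ and ball $B'$ from the definition of a faceted classifier. Put
$$\tau=\min_j\ \sup_{y\in G\cap B(z,w)}\mathrm{dist}(y,G_j),$$
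and let $j^*$ attain the minimum. By (4), $\tau>0$ and $x\in T_{j^*}(2\tau)$.

Apply (1) with degree one inside $G$. For each $j$, the part of $G\cap B(z,w)$ within $c\tau$ of $G_j$ has $(n-1)$-dimensional volume $O(cw^{n-1})$. Choose $c=c(n,k,\lambda)\le1$ small. Then at least half of the disk in $G$ concentric with $B'$, of radius $\lambda w/2$, is at distance at least $c\tau$ from every $G_j$.

Through each such point, draw the open segment normal to $G$ with half-length $\min\{c\tau,\lambda w/2\}$. It lies in $B'\cap T_{j^*}(2\tau)$. On this segment $h$ is constant, while $g$ takes opposite values on the two halves. So $g\ne h$ on a subset of $T_{j^*}(2\tau)$ of volume $\gtrsim\min\{\tau,w\}\,w^{n-1}$, which proves the claim.

By (2), each set supplied by the claim has mass $\lesssim\epsilon+w^{n+s}$. For fixed $j$ these sets are nested, so their union obeys the same bound. Summing over $j$ completes the proof. □

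## C Proof of Lemma 6

We use three standard facts [7]. Functions defined from semialgebraic data by first-order formulas are semialgebraic. A positive semialgebraic function on $(0,1)$ exceeds $r^a$ for some $a$ and all small $r$. Every semialgebraic set has a finite stratification into connected semialgebraic analytic manifolds.

*(i)* For $x\in\Gamma\cap Q$, consider the supremum of the radii $u$ such that $B(x,r)$ contains a ball of radius $u$ of each label. Let $f(r)$ be its infimum over $x$. Each ball centered on $\Gamma$ contains open sets of both labels. Covering $\Gamma\cap Q$ by finitely many such balls of radius $r/2$ shows that $f(r)>0$. Since $f$ is semialgebraic, (i) follows.

*(ii)* The set $\Gamma$ has dimension at most $n-1$. It disconnects every ball centered on it, so it has dimension exactly $n-1$ near each of its points. Stratify $\Gamma\cap(-2,2)^n$. The strata of dimension $n-1$ are relatively open in $\Gamma$, and their closures cover $\Gamma\cap Q$. It suffices to treat $x\in\overline Z$ for one such stratum $Z$.

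In the space of polynomials of degree at most $k$, choose a complement $E$ to the subspace vanishing on $Z$, and fix a norm on $E$. Define
$$f(r)=\inf_{x\in\overline Z,\ q\in E,\ \|q\|=1}\ \ \sup_{y\in Z\cap B(x,r)}\min\{|q(y)|,\ \mathrm{dist}(y,\Gamma\setminus Z),\ 1\}.$$
Each supremum is positive, because a nonzero analytic function on the connected manifold $Z$ cannot vanish on a nonempty open subset. The supremum is also lower semicontinuous in $(x,q)$, so compactness gives $f(r)>0$. Hence $f(r)>r^{a_0}$ for some $a_0\geq 1$ and all small $r$.

The unit vectors of $E$ are bounded by a constant $K\ge1$ and are $K$-Lipschitz on $[-2,2]^n$. Given $x$ and a unit $q\in E$, choose $y$ at which the minimum above exceeds $r^{a_0}$. Every $y'\in\Gamma$ within $r^{a_0}/(2K)$ of $y$ then lies in $Z$ and satisfies
$$|q(y')|\ge r^{a_0}/2\ge r^{a_0}|q(x)|/(2K).$$
On $\overline Z$, every polynomial of degree at most $k$ agrees with a scalar multiple of a unit vector of $E$. So (ii) holds with $a=a_0+1$ for small $r$. Taking the largest exponent over the strata and over part (i) proves the lemma. □
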